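# Perfect Secrecy Meets the Golden Ratio: Limits of Succinctness in ATL with Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabatabaei and Jamroga extended alternating-time temporal logic with modalities for Hartley uncertainty. They proved that the resulting logic, ATLH, is exponentially more succinct than its epistemic counterpart ATLK. We determine how far this advantage extends to a basic security requirement: an agent should remain uncertain about $n$ secret bits even if $n$ other bits are disclosed to him.

The shortest ATLH formula saying that all $n$ bits of uncertainty remain has length $\Phi^n$, up to a polynomial factor, where $\Phi=1.618\ldots$ is the golden ratio. Without nested modalities the rate is $2^n$, and ATLK needs length at least $4^n-1$. A single equation between two uncertainties states the same property in linear length. Saying that at least $n-1$ bits remain is harder. The optimal length is then $2^n$, up to a polynomial factor, even if arbitrary arithmetic on uncertainties and sharing of subformulas are allowed.

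## 1 Introduction

Security requirements for multi-agent systems often restrict what an adversary can find out. The logic ATLH [1] states such requirements quantitatively. It extends ATL [2] with formulas like $\mathcal H_a^{\ge m}\beta$, which says that agent $a$ has at least $m$ bits of uncertainty about the statements in $\beta$. Tabatabaei and Jamroga showed that knowledge operators can express the same properties, but sometimes only with exponentially longer formulas.

An uncertainty operator compares one uncertainty with a constant. Information flow, however, concerns the relation between two pieces of data. A voter wants her vote to stay hidden even if the coercer obtains her receipt. We ask whether ATLH remains succinct for requirements of this kind.

It does not. We show that every requirement on what the agent would know after a disclosure of $n$ bits either reduces to a plain knowledge statement or needs length exponential in $n$, for each fixed secret size. For two natural requirements we find the exact rate. The table gives optimal lengths for $n$ secret bits and $n$ disclosed bits. Exponential entries without an inequality sign are tight up to factors polynomial in $n$.

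| Uncertainty left after any possible disclosure | ATLK | ATLH, modal depth one | ATLH | ATLH with arithmetic on uncertainties |
|---|---|---|---|---|
| all $n$ bits | $\ge 4^n-1$ | $2^n$ | $\Phi^n$ | $O(n)$ |
| at least $n-1$ bits | $\ge 4^n/2-1$ | $2^n$ | $2^n$ | $2^n$ |

The upper bounds for ATLH use the syntax and length measure of [1] and hold on all models. The lower bounds hold already for one agent, and they allow arbitrary Boolean connectives and primitive knowledge operators.

**Related work.** The closest result is the succinctness theorem of [1], proved with formula size games [3, 4]. It bounds the length of ATLK formulas. We know of no earlier exponential lower bound for the full language of ATLH. Like Berkholz, Kuske and Schwarz [5] and Pfau [6], we bound the number of modal operators. Their operators do not count valuations.

Our properties are related to Sutherland's nondeducibility [7] and to the dependence, independence and anonymity atoms of team semantics. Hella et al. [8] and Lück and Vilander [9] proved exponential lower bounds for such atoms in team logics with restricted negation. With unrestricted negation, propositional team logic defines them in polynomial length [9]. Our bounds concern a different language, with counting and unrestricted negation.

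Several of our tools are classical. Counting changes of truth value along an increasing chain goes back to Markov [10], and Morizumi [11] used it for negations in formulas. We also use majorization, the reflected Gray code, and the fooling set for disjointness [12]. The counting queries of Section 6 resemble the rank queries of Chakrabarty and Liao [13], with the roles of the set and the partition exchanged.

## 2 Logics of Knowledge and Uncertainty

### 2.1 Syntax and Semantics

The formulas of ATLH are
$$\psi::=p\mid\neg\psi\mid\psi\wedge\psi\mid\langle\!\langle A\rangle\!\rangle X\psi\mid\langle\!\langle A\rangle\!\rangle G\psi\mid\langle\!\langle A\rangle\!\rangle\psi\,\mathcal U\psi\mid\mathcal H_a^{\otimes m}\beta .$$
Here $\beta$ is a finite nonempty set of formulas, $m$ is real, and $\otimes\in\{<,\le,=,\ge,>\}$. Formulas are interpreted in concurrent game models with an equivalence relation $\sim_a$ for each agent.

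Let $\#\beta$ be the number of valuations that $\beta$ takes on the states $q'\sim_a q$, and let $H(\beta)=\log\#\beta$. Logarithms are binary. Then $M,q\models\mathcal H_a^{\otimes m}\beta$ iff $H(\beta)\otimes m$. The logic ATLK has the usual knowledge operator $K_a$ in place of $\mathcal H_a$.

Length is measured on the syntax tree, with $|\mathcal H_a^{\otimes m}\beta|=1+\sum_{\chi\in\beta}|\chi|$. *Modal operators* are the uncertainty, knowledge and strategic operators. *Modal depth* is their nesting depth. Each modal operator contributes at least one to the length. In all lower bounds for ATLH, formulas may also use $K_a$ and any Boolean connectives.

### 2.2 Counting under a Condition

Write $\Diamond\mu$ for $\mu\vee\mathcal H_a^{>0}\{\mu\}$, which says that $a$ considers $\mu$ possible. Let $\#(\beta\mid\mu)$ count the valuations of $\beta$ on the states $q'\sim_a q$ that satisfy $\mu$.

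The set $\beta'=\{\mu\}\cup\{\mu\wedge\chi:\chi\in\beta\}$ takes $\#(\beta\mid\mu)$ valuations, plus one more if $\Diamond\neg\mu$ holds. So for an integer $r\ge1$, the statement $\#(\beta\mid\mu)\otimes r$ is expressed by
$$(\Diamond\neg\mu\wedge\mathcal H_a^{\otimes\log(r+1)}\beta')\vee(\neg\Diamond\neg\mu\wedge\mathcal H_a^{\otimes\log r}\beta').\tag{1}$$
If $\beta$ consists of $\ell$ atoms, this formula has length $O(\ell|\mu|)$.

## 3 Motivating Example

Take the double referendum of [1], with votes $V_A,V_B$. Add a one-bit receipt $o$ that the coercer $a$ may demand. Suppose he currently considers all four votes possible, and compare three systems:

1. The receipt is $V_A\oplus V_B$.
2. The receipt is a coin toss unrelated to the vote.
3. The receipt is a known constant.

Only the first receipt reveals anything. The formula $\mathcal H_a^{=2}\{V_A,V_B\}$ accepts all three systems, while $\mathcal H_a^{=3}\{o,V_A,V_B\}$ wrongly rejects the third. The right condition is
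$$H(\{o,V_A,V_B\})=H(\{o\})+2.$$
ATLH can express it by listing the possible values of $H(\{o\})$. For an $n$-bit receipt, the list has $2^n$ entries. We ask how much of this enumeration can be avoided.

## 4 Disclosure Properties

### 4.1 Definitions

Fix an agent $a$, disclosed atoms $\mathbf o=\{o_0,\dots,o_{n-1}\}$ and secret atoms $\mathbf s=\{s_0,\dots,s_{k-1}\}$, with $n\ge2$ and $k\ge1$. Put $N=2^n$ and $[N]=\{0,\dots,N-1\}$. Reading $\mathbf o$ as a binary number, we identify valuations with points of $\Omega=[N]\times\{0,1\}^k$.

The *view* at $(M,q)$ is the set $X\subseteq\Omega$ of valuations at the states $q'\sim_a q$. Its *row* $X_y=\{s:(y,s)\in X\}$ contains the secrets that remain possible if $a$ learns that $\mathbf o=y$.

**Definition 1 (Disclosure property).** Let $\mathcal G$ be a family of nonempty subsets of $\{0,1\}^k$. The property $\mathrm{Disc}(\mathcal G)$ holds if every nonempty row of the view belongs to $\mathcal G$. We use three special cases.

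- $\mathrm{Sec}(c)$: every nonempty row has at least $c$ elements.
- *Perfect secrecy*, $\mathrm{Perf}=\mathrm{Sec}(2^k)$. Equivalently, $H(\mathbf o\cup\mathbf s)=H(\mathbf o)+k$.
- $\mathrm{Learn}$: every nonempty row is a singleton. Equivalently, $H(\mathbf o\cup\mathbf s)=H(\mathbf o)$.

We also consider *nondeducibility*, which says that all nonempty rows are equal. Equivalently, $H(\mathbf o\cup\mathbf s)=H(\mathbf o)+H(\mathbf s)$. All these notions concern possibility, and no probabilities are involved.

Square brackets around a condition denote a Boolean formula expressing it. By (1),
$$\bigwedge_{y\in[N]}\Big(\neg\Diamond[\mathbf o=y]\ \vee\ \#(\mathbf s\mid[\mathbf o=y])\ge c\Big)\tag{2}$$
expresses $\mathrm{Sec}(c)$ with modal depth one and length $O(nk2^n)$.

### 4.2 Formulas as Counting Queries

For nonempty $X\subseteq\Omega$, the *static model* $M_X$ has state set $X$, one action, and only self-loops. No agent distinguishes any two states. Atoms outside $\mathbf o\cup\mathbf s$ are false. Models of this kind are also used in [1].

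On static models, $\langle\!\langle A\rangle\!\rangle X\chi$, $\langle\!\langle A\rangle\!\rangle G\chi$ and $\langle\!\langle A\rangle\!\rangle\chi'\,\mathcal U\chi$ reduce to $\chi$. If strategies must succeed from all indistinguishable states, they reduce to $K_a\chi$ instead. Under either reading, we may assume in lower bounds that there are no strategic operators.

A *gate* is an occurrence of a subformula beginning with $\mathcal H$ or $K$. Its *children* are the maximal gates properly inside it. A gate has the same truth value at all states of $M_X$. Let $v_g(X)$ be the vector of truth values of the children of $g$.

**Lemma 2.** For every gate $g$ there are an integer $t_g$ and partial functions $f_{g,v}$ on $\Omega$ such that the truth value of $g$ in $M_X$ is a function of the *count* $|f_{g,v}(X)|$, where $v=v_g(X)$. This function is constant on counts below $t_g$ and constant on counts above $t_g$.

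*Proof.* Replace the children by the constants $v$. For $\mathcal H^{\otimes m}\beta$, let $f_{g,v}(x)$ be the resulting valuation of $\beta$ at $x$, and let $t_g=\lfloor2^m\rfloor$. For $K\chi$, let $f_{g,v}$ be constant where $\chi$ fails and undefined elsewhere, and let $t_g=0$. ∎

The state-deletion construction of [1] gives a baseline for knowledge.

**Proposition 3.** For $2\le c\le2^k$, an ATLK formula expressing $\mathrm{Sec}(c)$ on static models has at least $c2^n-1$ modal operators.

*Proof.* Let all $N$ rows of $X$ have exactly $c$ elements, and fix an evaluation state. Deleting any other state $x$ falsifies the formula. So some gate $K\chi$ changes value while its children do not. Then $x$ is the only state of $M_X$ at which $\chi$ fails. Hence different states $x$ need different gates. ∎

## 5 Perfect Secrecy Costs a Power of the Golden Ratio

Let $\Phi=(1+\sqrt5)/2$ and $\gamma=\log\Phi\approx0.694$.

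### 5.1 The Lower Bound

If $\mathcal G$ contains every nonempty subset of $\bigcup\mathcal G$, then $\mathrm{Disc}(\mathcal G)$ is just $K_a[\mathbf s\in\bigcup\mathcal G]$. The next theorem covers every other disclosure property.

**Theorem 4.** Suppose that some nonempty set $Y\subseteq\bigcup\mathcal G$ of size $b$ is not in $\mathcal G$. An ATLH formula expressing $\mathrm{Disc}(\mathcal G)$ on static models has at least
$$\frac1\Phi\Big(\frac{2^n-1}{b+1}\Big)^{\gamma}$$
modal operators. If its modal depth is at most $d$, it has at least $2^{1-d}(2^n-1)/(b+1)$ of them.

*Proof sketch.* We grow a view one row at a time, so that the gates must use many different functions $f_{g,v}$. A gate uses a new function only when one of its children changes value. This gives a recurrence over the syntax tree, whose extremal solution is governed by $\Phi$. The full proof is in Appendix A.1.

**Corollary 5.** An ATLH formula expressing $\mathrm{Learn}$, nondeducibility, or $\mathrm{Sec}(c)$ with $2\le c\le2^k$ on static models has at least $\Phi^{n-3}$ modal operators.

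*Proof.* Take $b=1$ for $\mathrm{Sec}(c)$ and $b=2$ for $\mathrm{Learn}$, and use $(2^n-1)/3\ge2^{n-2}$. Nondeducibility agrees with $\mathrm{Perf}$ on views that contain a full row. The proof of Theorem 4 for $\mathrm{Perf}$ uses only such views. ∎

In particular, adding equations $H(\beta)=H(\beta')$ makes ATLH exponentially more succinct.

### 5.2 The Bound Is Attained

**Theorem 6.** If $k\ge2\lceil\log n\rceil+2$, then $\mathrm{Perf}$ is expressed on all models by an ATLH formula of length $O((n+k)n^4\Phi^n)$.

*Proof sketch.* The number of possible disclosures is unknown, while the thresholds of a formula are fixed. We therefore discard a small part of each row from some position $z$ onward. We choose $z$ so that the remaining count equals one of $O(n^2)$ fixed numbers.

Nested uncertainty operators find $z$ by binary search. Each receives the current search interval in Gray code and uses each code digit only once. As a result, digit $e$ depends on subformulas for digits $e+2,e+3,\dots$ of shifted copies of $z$, and on none for digit $e+1$. This gives the Fibonacci recurrence. The full proof is in Appendix A.2.

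For $k=n$, the optimal length of perfect secrecy therefore lies between $\Phi^{n-3}$ and $O(n^5\Phi^n)$. Deep nesting is necessary: by Theorem 4, length $O((2-\delta)^n)$ for a fixed $\delta>0$ requires modal depth $\Omega(n)$.

## 6 Almost Perfect Secrecy Is Exponentially Harder

Perfect secrecy becomes short once uncertainties can be subtracted. We now show that no arithmetic achieves this when a small leak is tolerated.

**Definition 7 (Counting procedure).** A counting procedure is a deterministic decision tree whose input is a nonempty set $X\subseteq\Omega$. Each query is an arbitrary partial function $f$ on $\Omega$, and its answer is the integer $|f(X)|$.

**Theorem 8.** For $2\le c<2^k$, a counting procedure deciding $\mathrm{Sec}(c)$ needs $\Omega(\min\{c,\,2^n/n\})$ queries in the worst case. The implied constant is absolute.

*Proof sketch.* Start with $c+1$ points per row. The property survives one deletion in each row, but fails after two deletions in the same row. Choose two deletable points per row at random. Outside a set of fewer than $N/2$ rows, deletions affect the queries of a run additively. A fooling-set argument then applies. The full proof is in Appendix A.3.

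Let *ATLH with arithmetic* be the extension of ATLH by formulas $P(H(\beta_1),\dots,H(\beta_r))$, for arbitrary numerical predicates $P$. These formulas may be nested freely.

**Corollary 9.** Let $k=n$ and $2^{n-1}\le c<2^n$. A formula of ATLH with arithmetic that expresses $\mathrm{Sec}(c)$ on static models contains $\Omega(2^n/n)$ distinct modal subformulas and uncertainty terms in total. Plain ATLH expresses the property on all models in length $O(n^22^n)$.

*Proof.* If $\psi$ expresses the property, so does $K_a\psi$. Evaluate $K_a\psi$ on $M_X$ from the inside out. As in Lemma 2, one query suffices for each distinct modal subformula or uncertainty term. Now apply Theorem 8. The upper bound is (2). ∎

Thus, for $k=n$, allowing a disclosure to exclude just one of the $2^n$ secrets raises the rate from $\Phi^n$ to $2^n$.

## 7 Case Study: Coercion with Receipts

Consider a referendum with $n$ issues and $n$-bit receipts. We want the voter to be able to vote so that handing over the receipt would leave the coercer fully uncertain:
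$$\langle\!\langle \mathit{voter}\rangle\!\rangle F(\mathit{Voted}\wedge\mathrm{Perf}).$$
Substituting the formula of Theorem 6 gives an ATLH specification of length $O(n^5\Phi^n)$.

Conversely, take any equivalent ATLH formula and replace $\mathit{Voted}$ by $\top$. The result expresses $\mathrm{Perf}$ on static models, so it has at least $\Phi^{n-3}$ modal operators. If the coercer need only retain $n-1$ bits, the same argument gives optimal length $2^n$ up to a polynomial factor.

As in [1], these bounds concern specifications that are correct on all models. A particular model that represents the disclosure as a transition may admit a short specification.

## 8 Conclusion

Hartley modalities shorten the specification of perfect secrecy exponentially, but the saving stops at the golden ratio. For almost perfect secrecy, checking the disclosures one by one is optimal up to a polynomial factor, even with arithmetic on uncertainties. Both properties can be checked in polynomial time on an explicit model by grouping states into rows. This argues for making conditional uncertainty a primitive of the specification language.

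We have not determined the exact rates for $\mathrm{Learn}$, for nondeducibility, or for $\mathrm{Sec}(c)$ with small $c$.

## A Detailed Proofs

### A.1 Proof of Theorem 4

The golden ratio enters through the following inequality.

**Lemma 10.** Let $x_1\ge x_2\ge\dots>0$ have finite sum $T$, and let $D>0$. If $\sum_{i>j}x_i\ge D2^{-j}$ for all $j\ge0$, then $\sum_ix_i^\gamma\ge(T+D)^\gamma$.

*Proof.* We may assume that $\sum_i x_i^\gamma$ is finite. Note that $T\ge D$. Put $y_1=T-D/2$ and $y_i=D2^{-i}$ for $i\ge2$. Every tail sum of $(y_i)$ is at most the corresponding tail sum of $(x_i)$.

The numbers $c_0=0$ and $c_i=x_i^{\gamma-1}$ are nondecreasing. Therefore
$$\sum_ic_iy_i=\sum_{j\ge0}(c_{j+1}-c_j)\sum_{i>j}y_i\le\sum_ic_ix_i=\sum_ix_i^\gamma .$$
Concavity gives $y_i^\gamma\le(1-\gamma)x_i^\gamma+\gamma c_iy_i$. Summing over $i$ and using $\sum_{i\ge2}\Phi^{-i}=1$, we get
$$\sum_ix_i^\gamma\ge\sum_iy_i^\gamma=(T-D/2)^\gamma+D^\gamma.$$
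Finally, $(T+D)^\gamma-(T-D/2)^\gamma$ is nonincreasing in $T$. At $T=D$ it equals $(\Phi-\Phi^{-1})D^\gamma=D^\gamma$. ∎

Let $\psi$ express $\mathrm{Disc}(\mathcal G)$ on static models.

**Step 1: A chain of views.** A *move* fills an empty row with a member of $\mathcal G$. Let $X_1$ have one nonempty row, belonging to $\mathcal G$, and fix an evaluation state in it. We construct $X_1\subset\dots\subset X_N$ by one move at a time. All these views satisfy $\mathrm{Disc}(\mathcal G)$.

Call a gate $g$ *unsettled* at time $\tau$ if, for $v=v_g(X_\tau)$,

- $t_g-b\le|f_{g,v}(X_\tau)|\le t_g$, and
- some move available at $X_\tau$ would enlarge the image under this same function $f_{g,v}$.

We claim that some gate is unsettled at each time $\tau<N$. Fill an empty row of $X_\tau$ with $Y$, obtaining $X'$. This falsifies $\psi$, so some gate $g$ changes value while its children do not. Let $r$ and $r'$ be its counts on $X_\tau$ and $X'$. Both use the same function $f_{g,v}$, so $r<r'\le r+b$. Lemma 2 gives $r\le t_g\le r'$, and the first condition follows.

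Moreover, one of the added points has a value outside $f_{g,v}(X_\tau)$. Since $Y\subseteq\bigcup\mathcal G$, some move also adds that point. This proves the claim.

At time $\tau<N$, choose an unsettled gate $g$ with no unsettled proper descendant. Make a move witnessing the second condition, and *charge* it to the pair $(g,v_g(X_\tau))$. For a fixed pair $(g,v)$, the number $|f_{g,v}(X_\tau)|$ never decreases. Each charge strictly increases it from a value in $[t_g-b,t_g]$. So each pair is charged at most $b+1$ times.

**Step 2: Counting the pairs.** For a gate $g$, define:

- $P_g$, the set of times at which no proper descendant of $g$ is unsettled;
- $S_g\subseteq P_g$, the set of those times at which $g$ is not unsettled either;
- $D_g=|\{v_g(X_\tau):\tau\in P_g\}|$;
- $B_g=D_g+\sum_iB_{g_i}$, where the $g_i$ are the children of $g$.

No move is available at time $N$, so $N\in S_g$ and $D_g\ge1$. Also $P_g\subseteq S_{g_i}$ for every child $g_i$. Gate $g$ is charged only at times in $P_g$. Hence
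$$\frac{N-1}{b+1}\le\sum_gD_g=\sum_{g\text{ outermost}}B_g.\tag{3}$$

**Step 3: Counting changes of value.** We show by induction that $g$ changes truth value at most $B_g$ times along $S_g$.

Consider consecutive elements $\tau<\tau'$ of $S_g$. Passing to a subsequence cannot increase the number of changes. So, by induction, $v_g$ differs on at most $\sum_iB_{g_i}$ such pairs.

Now suppose that $v_g$ has the same value $v$ at both times, but $g$ changes value. Its two counts satisfy $r<r'$ and $r\le t_g\le r'$. Some move between these times added a point with a value outside $f_{g,v}(X_\tau)$. That move was already available at time $\tau$. If $r=t_g$, then $g$ would be unsettled at $\tau$, contrary to $\tau\in S_g$.

Thus $r<t_g\le r'$. By monotonicity, this happens at most once for each $v$. It accounts for at most $D_g$ further changes, which completes the induction.

**Step 4: The recurrence.** Order the children of $g$ so that $B_{g_1}\ge\dots\ge B_{g_\ell}$, and let $0\le j\le\ell$. Along $P_g$, the first $j$ children take at most $2^j$ joint values. By Step 3, the others take at most $1+\sum_{i>j}B_{g_i}$ joint values. So
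$$D_g\le2^j\Big(1+\sum_{i>j}B_{g_i}\Big).\tag{4}$$

Apply Lemma 10 with $D=D_g$ to the sequence
$$B_{g_1},\dots,B_{g_\ell},\tfrac12,\tfrac14,\dots$$
For $j\le\ell$, the hypothesis is (4). For $j>\ell$, it follows from $D_g\le2^\ell$. Since $\sum_{i\ge1}\Phi^{-i}=\Phi$, we obtain
$$B_g^\gamma\le\Phi+\sum_iB_{g_i}^\gamma.$$

Let $L_g$ be the number of gates in $g$, including $g$ itself. Induction gives $B_g^\gamma\le\Phi L_g$. Sum this over the outermost gates, and use (3) and the subadditivity of $x\mapsto x^\gamma$. This proves the first bound.

For the second bound, (4) with $j=0$ gives $B_g\le1+2\sum_iB_{g_i}$. By induction, $B_g\le2^{d-1}L_g$ for gates of modal depth at most $d$. Now apply (3). ∎

### A.2 Proof of Theorem 6

Put $\kappa=\lceil\log n\rceil+1$ and $R=2^\kappa$. Then $2n\le R<4n$ and $k\ge2\kappa$. Write $x[j]$ for binary digit $j$ of $x$, with digit $0$ the least significant.

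**Step 1: A short list of thresholds.** Let $I\subseteq[N]$ be the set of indices of the nonempty rows. For integers $z\ge0$, put
$$w(z)=R|I|-|\{y\in I:y\ge z\}|.$$
This function rises in steps of at most one, from $w(0)=(R-1)|I|$ to $w(N)=R|I|$, and is constant afterwards.

Say that an integer $t$ *fits* if $(R-1)|I|\le t<R|I|$. In that case, let $z_t$ be the largest $z$ with $w(z)\le t$. Then, for all integers $\theta\ge0$,
$$z_t\in[N],\qquad w(z_t)=t,\qquad z_t\ge\theta\iff w(\theta)\le t.\tag{5}$$

The set $\mathcal T=\{u2^j:1\le u<2R,\ 0\le j\le n\}$ has $O(n^2)$ elements, and one of them always fits. Indeed, let $2^j\le|I|<2^{j+1}$. The $|I|$ consecutive integers that fit include a positive multiple of $2^j$, and that multiple is less than $2R\cdot2^j$.

**Step 2: Finding $z_t$.**

**Lemma 11.** For each $t\in\mathcal T$ there are formulas $\zeta_0,\dots,\zeta_{n-1}$, each beginning with $\mathcal H_a$, of total length $O(n^2\Phi^n)$, such that $\zeta_e$ has truth value $z_t[e]$ whenever $\mathrm{Perf}$ holds and $t$ fits.

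*Proof.* For $0\le e\le n+1$ and $0\le h<2^e$, we construct a formula $W_{e,h}$ that has truth value $(z_t+h)[e]$ under these assumptions. We then take $\zeta_e=W_{e,0}$. The construction is by downward induction on $e$. Every $W_{e,h}$ begins with $\mathcal H_a$, so it is constant on each $\sim_a$-class.

*The higher digits in Gray code.* Let $u=\lfloor(z_t+h)/2^{e+1}\rfloor$. Then $u<2^{n-e}$ if $e<n$, and $u=0$ otherwise. Define the Gray digits by $G_j(x)=x[j]\oplus x[j+1]$.

Adding $2^i$ to $x$ carries $x[i]$ into position $i+1$, so $G_i(x)=(x+2^i)[i+1]$. Consequently, for $0\le j<n$, the digit $G_j(u)$ is the truth value of
$$g_j=\begin{cases}W_{e+j+2,\ h+2^{e+j+1}}&\text{if }j<n-e,\\ \bot&\text{otherwise.}\end{cases}$$
The indices are in the permitted range. For $e\ge n$, all $g_j$ are $\bot$, which starts the induction.

*The count we need.* Put
$$\theta=u2^{e+1}+2^e-h,\qquad\rho(y)=\Big\lfloor\frac{y+h+2^e}{2^{e+1}}\Big\rfloor .$$
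Then $\theta\ge1$, and $(z_t+h)[e]=1$ iff $z_t\ge\theta$. By (5), this is equivalent to $w(\theta)\le t$.

For $y\in[N]$, we have $\rho(y)\le\lceil y/2^{e+1}\rceil<2^n$, and $y\ge\theta$ iff $u<\rho(y)$. So it suffices to construct a set $\beta$ with
$$\#\beta=R|I|-|\{y\in I:u<\rho(y)\}|\tag{6}$$
and to put $W_{e,h}=\mathcal H_a^{\le\log t}\beta$.

*The set $\beta$.* At each state, read $\mathbf o$ as $y$. Read the first $\kappa$ secret atoms as a pair $(i,\sigma)$, with $0\le i<R/2$ and $\sigma\in\{0,1\}$. Call $(y,i)$ *marked* if $i<n$ and $\rho(y)[i]=1$. Let $\lambda_j$ be a propositional formula with value $G_j(\rho(y))\oplus[i=j]$. The set $\beta$ consists of:

- the atoms encoding $y$ and $i$;
- the formula $\sigma\wedge\neg[(y,i)\text{ is marked}]$;
- for each $0\le j<n$, the formula $[i\le j]\wedge\big((\sigma\wedge g_j)\vee(\neg\sigma\wedge\lambda_j)\big)$.

Within the agent's class, the valuation of $\beta$ depends only on $(y,i,\sigma)$, and it determines $(y,i)$. Since $\mathrm{Perf}$ holds, all $R|I|$ triples with $y\in I$ occur.

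The triples $(y,i,0)$ and $(y,i,1)$ receive the same valuation exactly when $(y,i)$ is marked and
$$G_i(u)\ne G_i(\rho(y)),\qquad G_j(u)=G_j(\rho(y))\ \text{ for all }j>i.$$
A binary digit is the XOR of the Gray digits at and above its position. So the displayed conditions say that $i$ is the highest position at which $u$ and $\rho(y)$ differ. Such a position exists and is marked iff $u<\rho(y)$.

Hence exactly one pair of triples merges in row $y$ if $u<\rho(y)$, and none merges otherwise. This proves (6).

*Length.* A digit of $\rho(y)$ is a digit of $y$ plus a constant. It is the XOR of a digit of $y$, a constant and a carry. The carry is a comparison of the lower digits of $y$ with a constant, which has a formula of length $O(n)$.

So each $\lambda_j$ has length $O(n)$, and the marking formula has length $O(n^2)$, using only $\neg$ and $\wedge$. Each $g_j$ occurs once in $\beta$, and the rest of $W_{e,h}$ has length $O(n^2)$.

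The number of uncertainty operators in $W_{e,h}$ is therefore at most $E_e$, where
$$E_e=1+\sum_{j=e+2}^{n+1}E_j .$$
Thus $E_{n+1}=E_n=1$ and $E_e=E_{e+1}+E_{e+2}$ for $e<n$. It follows that $E_e\le\Phi^{n+1-e}$. Summing over $e$ proves the lemma. ∎

**Step 3: Checking that the rows are full.** Fix disjoint sets $J_1,J_2\subseteq\mathbf s$ of $\kappa$ atoms each. For $t\in\mathcal T$, let $[\mathbf o\ge\zeta]$ compare $\mathbf o$ with the number whose digits are the formulas of Lemma 11. Explicitly, it is $C_{n-1}$, where $C_{-1}=\top$ and
$$C_e=(o_e\wedge\neg\zeta_e)\vee((o_e\vee\neg\zeta_e)\wedge C_{e-1}).$$
This uses each $\zeta_e$ twice. For $J\in\{J_1,J_2\}$ and $\pi\in\{0^\kappa,1^\kappa\}$, put
$$\mu_{t,J,\pi}=\neg\big([\mathbf o\ge\zeta]\wedge[J\text{ has valuation }\pi]\big).$$
Using (1), define
$$\psi=\bigvee_{t\in\mathcal T}\ \bigwedge_{J,\pi}\Big(\#(\mathbf o\cup J\mid\mu_{t,J,\pi})=t\ \wedge\ \#(\mathbf o\cup\mathbf s\mid\mu_{t,J,\pi})=2^{k-\kappa}t\Big).$$
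Its length is $O(n^2)\cdot O(n+k)\cdot O(n^2\Phi^n)$, as required.

Suppose that $\mathrm{Perf}$ holds, and choose a $t\in\mathcal T$ that fits. By Lemma 11, the first count is $w(z_t)=t$. Every valuation it counts has all $2^{k-\kappa}$ extensions in the view. So the second count is $2^{k-\kappa}t$, and $\psi$ holds.

Conversely, suppose that the disjunct for some $t$ holds. Whatever their values, the $\zeta_e$ are constant on the agent's class. So on that class, $\mu_{t,J,\pi}$ depends only on the valuation of $\mathbf o\cup J$. Each of the $t$ counted valuations has at most $2^{k-\kappa}$ extensions, and the second equation forces all of them to occur.

For each $J$, every point of the view satisfies $\mu_{t,J,\pi}$ for at least one $\pi$. Hence every row is closed under arbitrary changes outside $J_1$, and under arbitrary changes outside $J_2$. These two sets are disjoint, so every nonempty row is full. ∎

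### A.3 Proof of Theorem 8

Let $\nu=c+1$ and $\varepsilon=(8\mathrm e)^{-5}$, where $\mathrm e$ is Euler's number. The property is not constant, so at least one query is needed. Suppose that a procedure decides it with $Q$ queries, where
$$1\le Q\le\varepsilon\nu,\qquad Q<N/(8n).$$
We derive a contradiction. We may assume that every run makes exactly $Q$ queries.

**Step 1: Inputs with holes.** Fix a set $Z$ of $\nu$ secrets, and let $U=[N]\times Z$. We use inputs $U\setminus E$, where the set $E$ of *holes* has at most two points in each row. Since $c\ge2$, all rows stay nonempty. So $\mathrm{Sec}(c)$ holds iff no row has two holes.

The *blocks* of a query $f$ are its nonempty fibres within $U$. They are pairwise disjoint, and
$$|f(U\setminus E)|=|f(U)|-|\{\text{blocks of }f\text{ contained in }E\}|.\tag{7}$$
Call a block *large* if it has at least two points.

A *transcript* is the sequence of queries and answers on an input with exactly one hole per row. On such inputs, each query has at most $N+1$ possible answers, by (7). So the number of transcripts is at most
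$$(N+1)^Q\le2^{2nQ}<2^{N/4}.$$

**Step 2: Choosing the candidate holes.** Independently in each row $y$ of $U$, choose a uniformly random ordered pair $(p_y,p'_y)$ of distinct points. Let $C$ be the set of these $2N$ points. The *tangle* of a transcript is the union of those large blocks of its queries that are contained in $C$.

**Lemma 12.** For a fixed transcript, the tangle has at least $N/2$ points with probability at most $2^{-N}$.

*Proof.* We count the sets $F\subseteq U$ of size $\ell$ that are unions of large blocks of the transcript's queries. Join two points of $F$ if they share a block contained in $F$. The resulting graph has $r\le\ell/2$ components. Choose a root in each.

Explore $F$ with a queue that initially holds the roots, listed in a fixed order of $U$. For each processed point and each of the $Q$ queries, record one bit. The bit is $1$ if the point has a block for that query which lies inside $F$ and contains an undiscovered point. In that case, append the block's undiscovered points to the queue in the fixed order.

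The record has $Q\ell$ bits, of which at most $\ell-r$ are $1$. Together with the roots, it determines $F$. So for given $\ell$ and $r$, the number of sets $F$ is at most
$$\binom{N\nu}{r}\sum_{j\le\ell-r}\binom{Q\ell}{j}\le\frac{(N\nu)^r}{r!}\Big(\frac{\mathrm eQ\ell}{\ell-r}\Big)^{\ell-r}\le\mathrm e^N\nu^r(2\mathrm eQ)^{\ell-r}.$$

A given point of a row belongs to $C$ with probability $2/\nu$. Two given points of that row both belong to $C$ with probability $2/(\nu(\nu-1))\le(2/\nu)^2$. Three points of one row never do. As rows are independent, $\Pr[F\subseteq C]\le(2/\nu)^\ell$.

For $\ell\ge N/2$, the probability that $C$ contains some $F$ with parameters $(\ell,r)$ is therefore at most
$$\mathrm e^N2^\ell(2\mathrm eQ/\nu)^{\ell-r}\le\mathrm e^N(8\mathrm e\varepsilon)^{\ell/2}\le\mathrm e^N(8\mathrm e\varepsilon)^{N/4}=8^{-N}.$$
Only $\ell\le2N$ is possible, so there are at most $2N^2\le4^N$ pairs $(\ell,r)$. A union bound finishes the proof. ∎

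The set of transcripts does not depend on the random choice. By another union bound, we can fix the pairs $(p_y,p'_y)$ so that every tangle has fewer than $N/2$ points.

**Step 3: Fooling the procedure.** For $S,S'\subseteq[N]$, put
$$E(S,S')=\{p_y:y\in S\}\cup\{p'_y:y\notin S'\}.$$
The set $E(S,S)$ has exactly one hole per row, so the procedure accepts $U\setminus E(S,S)$. The *signature* of $S$ consists of:

1. the transcript on this input, with queries $f_1,\dots,f_Q$;
2. for each $i$, the number of $y\in S$ such that $\{p_y\}$ is a block of $f_i$;
3. the set of those $y\in S$ whose row meets the tangle of the transcript.

There are fewer than $2^{N/4}\cdot2^{N/4}\cdot2^{N/2}=2^N$ signatures. So two distinct sets $S,S'$ have the same signature. We may assume that $S\not\subseteq S'$.

Compare $E(S,S')$ with $E(S',S')$. They contain the same points $p'_y$. By item 2, they therefore contain equally many singleton blocks of each $f_i$. Both are subsets of $C$, and by item 3 they agree on the tangle. So they contain the same large blocks of each $f_i$.

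By (7), every $f_i$ has the same answer on the two inputs. The procedure thus follows the same run on both, and it accepts $U\setminus E(S,S')$. But every row in $S\setminus S'$ has two holes, so this input violates $\mathrm{Sec}(c)$.

This contradiction shows that $Q\ge\min\{\varepsilon c,\ 2^n/(8n)\}$. ∎
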